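# Moderate and Large Deviations in $L_p(\mathbb R^d)$ for a Kernel Test of Symmetry: the Exact Range of the Quadratic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f_n$ be the kernel estimator of a continuous symmetric density on $\mathbb R^d$ that vanishes at infinity, with bandwidth $a_n$ and an even nonnegative kernel. Under integrability conditions we find the exact logarithmic asymptotics of $\mathsf P\{\|f_n(\cdot)-f_n(-\cdot)\|_p>\varepsilon_n\}$ for every $1<p<\infty$ and every bounded sequence $\varepsilon_n\gg(na_n^d)^{-1/2}$. This determines how far the $L_1$ moderate deviation theorem of Xu, Ding and Zhou extends. Under their bandwidth condition, the quadratic rate at scale $b_n/n$ and speed $b_n^2/n$ persists for $1<p<2$ if and only if $b_n/n=o(a_n^{d(1-1/p)}\ln(1/a_n))$. It persists for $p=2$ if and only if $b_n/n=o(a_n^{d/2})$, and never for $p>2$.

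**Keywords:** symmetry test; kernel density estimator; $L_p$ norm; moderate deviations; large deviations

**2020 Mathematics Subject Classification:** 60F10; 62G07

## §1. Introduction and Main Results

Consider independent observations $X_1,X_2,\ldots$ with a common density $f$ on $\mathbb R^d$. Given a probability density $K$, put $K_a=a^{-d}K(\cdot/a)$ and

$$f_n(x)=\frac1n\sum_{i=1}^nK_{a_n}(x-X_i),\qquad D_n(x)=f_n(x)-f_n(-x).$$

We write $v_n=a_n^d$ and always assume that $v_n\to0$ and $nv_n\to\infty$. A large norm of $D_n$ is evidence against the symmetry of $f$ about the origin.

He and Gao [1] obtained moderate and large deviations for $\|D_n\|_\infty$ when $d=1$, and Xu and Zhou [2] treated $d>1$. Adapting the work of Gao [3] on $f_n-\mathsf Ef_n$, Xu, Ding and Zhou [4] proved moderate deviation theorems for $D_n$ in $L_1$. They pointed out that the results for the two norms do not imply each other. For the estimator itself, deviations in $L_1$ were also studied by Louani [5] and Zaitsev [6]. For intermediate norms there are the central limit theorems of Csörgő and Horváth [7] and, for $p=2$, the moderate deviation estimates behind the law of the iterated logarithm of Giné and Mason [8]. These last two works concern small fluctuations of the norm about its mean. Here we determine the tail of $\|D_n\|_p$, $1<p<\infty$, at all bounded levels of larger order than its typical size.

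Let $b_n>0$ satisfy

$$b_n/n\to0,\qquad b_n^2/n\to\infty. \tag{1}$$

We use the following conditions.

**(A1)** $f$ is even and continuous, and vanishes at infinity.

**(A2)** $\int(1+|x|^\rho)K^2(x)\,dx<\infty$ and $\int|x|^\rho f(x)\,dx<\infty$ for some $\rho>d$.

**(A3)** $K$ is even and $K\in L_p(\mathbb R^d)$.

**(BC)** $n/(b_n^2v_n)\to0$.

Conditions (A1), (A2) and (BC) are those of [4], where it is shown that they give

$$\frac n{b_n^2}\ln\mathsf P\Big\{\frac n{b_n}\|D_n-\mathsf ED_n\|_1>\lambda\Big\}\to-\frac{\lambda^2}8,\qquad\lambda>0. \tag{2}$$

The corresponding rate function for $D_n$ itself is $I(g)=\frac18\int g^2/f$ if $g$ is odd, with $0/0=0$, and $I(g)=\infty$ otherwise. Condition (A3) is additional. Together with (A1) it gives $\mathsf ED_n=0$.

Put $M=\|f\|_\infty$, $q=p/(p-1)$ and $B_n=2^{1/p}\|K\|_p\,v_n^{-1/q}$. For $p\le2$ put

$$r=\frac p{2-p}\in(1,\infty],\qquad A=\frac1{8\|f\|_r}.$$

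For $p\ge2$ put $\kappa_p=\sup\{\|K*G\|_p:\|G\|_2=1\}$. This is finite by Young's inequality, and $\kappa_2=1$. Finally, let

$$\psi(y)=\int_0^y\operatorname{arsinh}t\,dt,\qquad H_0(G)=2M\int\psi\Big(\frac G{2M}\Big)dx,$$

$$\Phi_p(u)=\inf\{H_0(G):0\le G\in L_1,\ 2^{1/p}\|K*G\|_p\ge u\}.$$

The symbol $\sim$ means that the ratio tends to 1.

**Theorem 1** Let $1<p<\infty$ and assume (A1)–(A3). Let $\varepsilon_n>0$ be bounded, with $nv_n\varepsilon_n^2\to\infty$, and put $u_n=\varepsilon_nv_n^{-1/p}$. Then

$$-\ln\mathsf P\{\|D_n\|_p>\varepsilon_n\}\sim nR_n,$$

where $R_n$ is given as follows.

(i) If $1<p<2$, then, with $L_n=\ln\max\{u_n,v_n^{-1/r}\}$,

$$R_n=\min\Big\{A\alpha^2+\frac{L_n}{B_n}\beta:\ \alpha,\beta\ge0,\ \alpha^p+\beta^p=\varepsilon_n^p\Big\}. \tag{3}$$

(ii) If $p\ge2$, then $R_n=v_n\Phi_p(u_n)$. Moreover,

$$\Phi_p(u)\sim\frac{u^2}{2^{2+2/p}M\kappa_p^2}\quad(u\to0),\qquad \Phi_p(u)\sim\frac{u\ln u}{2^{1/p}\|K\|_p}\quad(u\to\infty). \tag{4}$$

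**Remark 2** The first term in (3) is the cost of a small tilt of the whole sample, the mechanism behind (2). The second is the cost of placing about $n\beta/B_n$ observations in one window. With $z_n=AB_n\varepsilon_n/L_n$, formula (3) reads

$$R_n=A\varepsilon_n^2\min_{0\le t\le1}\{(1-t^p)^{2/p}+t/z_n\}. \tag{5}$$

Thus $\beta=0$ is optimal exactly when $z_n\le\min_{0<t\le1}t/[1-(1-t^p)^{2/p}]$. At this threshold the optimal $\beta/\varepsilon_n$ jumps to a positive value. Nagaev [9] found a transition of the same kind for sums of variables with stretched exponential tails.

At a fixed level $\varepsilon>0$, Theorem 1 gives for every $1<p<\infty$

$$-\ln\mathsf P\{\|D_n\|_p>\varepsilon\}\sim\frac{\varepsilon}{p\,2^{1/p}\|K\|_p}\,nv_n^{1/q}\ln\frac1{v_n}.$$

The next theorem shows how far the results of [4] extend beyond $L_1$. Put $\gamma_n=v_n^{1/q}\ln(1/v_n)$ if $1<p<2$, and $\gamma_n=v_n^{1/2}$ if $p=2$.

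**Theorem 3** Assume (A1)–(A3) and (1).

(i) Let $1<p\le2$. Then

$$\lim_{n\to\infty}\frac n{b_n^2}\ln\mathsf P\Big\{\frac n{b_n}\|D_n\|_p>\lambda\Big\}=-\frac{\lambda^2}{8\|f\|_r}\quad\text{for all }\lambda>0 \tag{6}$$

if and only if (BC) holds and $b_n/n=o(\gamma_n)$.

(ii) Let $2<p<\infty$. Then the limit on the left of (6) is $0$ for all $\lambda>0$, whether or not (BC) holds.

(iii) Let $1<p<2$ and assume (BC). Then

$$\lim_{n\to\infty}\frac n{b_n^2}\ln\mathsf P\Big\{\frac n{b_n}D_n\in O\Big\}=-\inf_OI \tag{7}$$

holds for all open convex sets $O\subset L_p$ with $\inf_OI<\infty$ if and only if $b_n/(n\gamma_n)$ is bounded.

**Remark 4** Take $v_n=n^{-\mu}$ and $b_n=n^{1-\nu}$, where $0<2\nu<\mu$ and $\mu+2\nu<1$. Then (BC) holds, and (6) is true exactly for $p\le\mu/(\mu-\nu)$. With the same bandwidth and $b_n=n/\ln n$, (2) holds but (6) fails for every $p\in(1,2]$.

The proviso $\inf_OI<\infty$ in (iii) is needed even for $p=1$, and hence also in [4, Theorem 1(ii)]. Indeed, let $d=1$, let $f$ be supported in $[-1,1]$, let $K$ be Gaussian, and take $O=\{g:\int_2^3g>0\}$. Then $I=\infty$ on $O$, while the probability in (7) equals $1/2$.

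For $p=2$, Theorem 1 gives $R_n=\varepsilon_n^2\Phi_2(u_n)/u_n^2$. The way in which the quadratic rate breaks down then depends on the dimension.

**Theorem 5** Assume (A1), and (A3) with $p=2$. There is $u_c\in[0,\infty)$ such that $\Phi_2(u)=u^2/(8M)$ for $u\le u_c$ and $\Phi_2(u)<u^2/(8M)$ for $u>u_c$. If $d\ge2$, then $u_c>0$. If $d=1$ and $\int|x|K(x)\,dx<\infty$, then $u_c=0$.

## §2. Proof of Theorem 1

We reduce the probability to a variational problem, in the spirit of nonlinear large deviations [10]. The partition method of [3, 4] loses a factor of order $\exp(C/v_n)$, which is too much here, since $nR_n$ can be much smaller than $1/v_n$. We use instead a small random part of the sample to find the direction of the deviation. The lower bound comes from Cramér's change of measure.

We usually omit the index $n$ from $a,v,\varepsilon,u,B,L$. The letters $c,C$ denote positive constants independent of $n$, and $\langle\phi,g\rangle=\int\phi g$. Put $\xi_y=K_a(\cdot-y)-K_a(\cdot+y)$. Since $K$ is even and $|s-t|^p\le s^p+t^p$ for $s,t\ge0$,

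$$D_n=\frac1n\sum_{i=1}^n\xi_{X_i},\qquad\|\xi_y\|_p\le B,\qquad K_a*g=\frac12\int g(y)\xi_y\,dy\quad(g\in L_1\text{ odd}). \tag{8}$$

Define

$$H(g)=\int f\,\psi\Big(\frac g{2f}\Big)dx,\qquad J_n(\varepsilon)=\inf\{H(g):g\in L_1\text{ odd},\ \|K_a*g\|_p\ge\varepsilon\},$$

where $H(g)=\infty$ unless $g=0$ a.e. on $\{f=0\}$.

The even function $\psi$ is the Legendre transform of $\cosh-1$. On $(0,\infty)$ its derivative is increasing and concave, so $\psi(y)/y$ increases and $\psi(y)/y^2$ decreases. Also $\psi(y)\le\min\{y^2/2,\ y\operatorname{arsinh}y\}$, with $\psi(y)\sim y^2/2$ at $0$ and $\psi(y)\sim y\ln y$ at $\infty$. In particular, for $F=J_n$ or $F=\Phi_p$,

$$tF(s)\le F(ts)\le t^2F(s),\qquad t\ge1,\ s>0. \tag{9}$$

**Lemma 6** Under the assumptions of Theorem 1, $J_n(\varepsilon_n)\sim R_n$. For $p\ge2$, (4) holds.

**Proof** *Step 1: peaks.* Call $G$ a profile if it is nonnegative, bounded and compactly supported, and $2^{1/p}\|K*G\|_p=1$. The infimum of $\|G\|_1$ over profiles is $1/(2^{1/p}\|K\|_p)$, as one sees from approximate identities. For $p\ge2$, the infimum of $\|G\|_2$ is $1/(2^{1/p}\kappa_p)$. For $t>0$,

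$$H_0(tG)\le\min\Big\{\frac{t^2\|G\|_2^2}{4M},\ t\|G\|_1\operatorname{arsinh}\frac{t\|G\|_\infty}{2M}\Big\}. \tag{10}$$

Fix $\eta>0$ and $x_0\ne0$ with $f(x_0)>M/(1+\eta)$. For a profile $G$ put

$$G_n(x)=v^{-1/p}\Big[G\Big(\frac{x-x_0}a\Big)-G\Big(\frac{-x-x_0}a\Big)\Big].$$

Then $\|K_a*G_n\|_p\to1$, and the $L_p$ norm of $K_a*G_n$ outside the balls of radius $\sqrt a$ about $\pm x_0$ tends to zero. Since $f\psi(g/2f)\le(M/f)\,M\psi(g/2M)$, for large $n$ and all $\beta\ge0$ we have

$$H(\beta G_n)\le(1+\eta)\,vH_0(\beta v^{-1/p}G). \tag{11}$$

*Step 2: the case $p\ge2$.* The upper bounds in (4) follow from (10). For the lower bounds, split any $G\ge0$ into $G'=G1_{\{G\le2M\tau\}}$ and $G''=G-G'$. The monotonicity properties of $\psi$ give

$$\|G'\|_2^2\le\frac{2M\tau^2}{\psi(\tau)}H_0(G),\qquad\|G''\|_1\le\frac\tau{\psi(\tau)}H_0(G).$$

Hence, for all $u,\tau>0$,

$$2^{-1/p}u\le\kappa_p\Big(\frac{2M\tau^2}{\psi(\tau)}\Phi_p(u)\Big)^{1/2}+\|K\|_p\frac\tau{\psi(\tau)}\Phi_p(u).$$

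As $u\to0$ with $\tau$ fixed, the last term is $O(u^2)$. Letting then $\tau\to0$ proves the first relation in (4). As $u\to\infty$, take $\tau=u/\ln u$. The first term on the right is then $o(u)$ and $\psi(\tau)/\tau\sim\ln u$, which proves the second relation.

Let $g$ be odd and put $G(x)=g^+(ax)$. Since $K\ge0$ and $g^-(x)=g^+(-x)$,

$$\|K_a*g\|_p^p\le2\|K_a*g^+\|_p^p=2v\|K*G\|_p^p,\qquad H(g)\ge M\int\psi\Big(\frac g{2M}\Big)=vH_0(G).$$

Therefore $J_n(\varepsilon)\ge v\Phi_p(u)$.

For the converse we may pass to a subsequence along which $u_n\to u_*\in[0,\infty]$. There is then a fixed profile $G$ with $H_0(u_nG)\le(1+\eta)\Phi_p(u_n)$ for large $n$. If $u_*$ is $0$ or $\infty$, this follows from (4) and (10). Otherwise, truncate and normalize a near-minimizer for $\Phi_p(u_*)$, and use (9). By (9) and (11),

$$J_n(\varepsilon)\le(1+o(1))H(\varepsilon G_n)\le(1+o(1))(1+\eta)^2v\Phi_p(u).$$

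*Step 3: the upper bound for $p<2$.* Hölder's inequality gives

$$\frac18\int\frac{g^2}f\ge A\|g\|_p^2. \tag{12}$$

Equality holds for the odd integrable function $h=c\operatorname{sgn}(x_1)f^{1/(2-p)}$, which we normalize by $\|h\|_p=1$. Put $h_n=h1_{\{G_n=0\}}$. Then $K_a*h_n\to h$ in $L_p$.

Let $(\alpha,\beta)$ attain (3), and put $g=\alpha h_n+\beta G_n$. As $K_a*G_n$ concentrates on sets of vanishing measure, $\|K_a*g\|_p^p\sim\alpha^p+\beta^p=\varepsilon^p$. The two parts of $g$ live on disjoint sets, so (10) and (11) give

$$H(g)\le A\alpha^2+(1+\eta+o(1))\,\beta v^{1/q}\|G\|_1L.$$

Let $\eta\to0$ and let $\|G\|_1$ approach its infimum. By (9), $J_n(\varepsilon)\le(1+o(1))R_n$.

*Step 4: the lower bound for $p<2$.* Let $g$ be admissible for $J_n(\varepsilon)$, with $H(g)\sim J_n(\varepsilon)$. By Step 3,

$$H(g)\le C\min\{\varepsilon^2,\ \varepsilon v^{1/q}L\}. \tag{13}$$

Since $1/r=1/p-1/q$, we have $U:=e^L=\max\{\varepsilon,v^{1/q}\}v^{-1/p}$. Put $\tau=UL^{-2/(p-1)}$, so that $\tau\to\infty$ and $\psi(\tau)/\tau\sim L$. With $y=|g|/(2f)$, let $g_1,g_2,g_3$ be the restrictions of $g$ to $\{y\le\eta\}$, $\{\eta<y\le\tau\}$ and $\{y>\tau\}$. These functions are odd. Write $F_j=K_a*g_j$.

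The middle part is negligible. Indeed,

$$\|F_2\|_p^p\le\|g_2\|_p^p\le C_\eta\tau^{p-1}H(g)=C_\eta L^{-2}U^{p-1}H(g).$$

If $\varepsilon\ge v^{1/q}$, the second bound in (13) gives $U^{p-1}H(g)\le C\varepsilon^pL$. Otherwise the first gives $U^{p-1}H(g)\le C\varepsilon^p(\varepsilon v^{-1/q})^{2-p}\le C\varepsilon^p$. In both cases $\|F_2\|_p=o(\varepsilon)$.

For the other parts, (12) and (8) give

$$H(g_1)\ge\frac{2\psi(\eta)}{\eta^2}\cdot\frac18\int\frac{g_1^2}f\ge\frac{2\psi(\eta)}{\eta^2}A\|F_1\|_p^2,\qquad H(g_3)\ge\frac{\psi(\tau)}{2\tau}\|g_3\|_1\ge(1-o(1))\frac LB\|F_3\|_p. \tag{14}$$

Together with (13) and $f\le M$, these bounds show that $\|F_1\|_2=O(\varepsilon)$, $\|F_3\|_p=O(\varepsilon)$ and $\|F_3\|_1=o(\varepsilon)$. Since $1<2/(3-p)<p$, Hölder's inequality and interpolation yield

$$\int|F_1|^{p-1}|F_3|\le\|F_1\|_2^{p-1}\|F_3\|_{2/(3-p)}=o(\varepsilon^p).$$

For $s,t\ge0$ and $1<p<2$ we have $(s+t)^p\le s^p+t^p+ps^{p-1}t$. Hence

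$$\|F_1\|_p^p+\|F_3\|_p^p\ge(1-o(1))\varepsilon^p.$$

Adding the two bounds in (14), we get $H(g)\ge(2\psi(\eta)/\eta^2-o(1))R_n$. Now let $\eta\to0$. □

The next lemma compares the tail of a norm with the tails of linear functionals. Its proof combines random subsampling, as in Maurey's empirical method [11], with the second-sample idea of Vapnik and Chervonenkis [12].

**Lemma 7** Let $1<p<\infty$, $s=\min\{p,2\}$ and $0<\delta<1/2$. Let $\zeta_1,\ldots,\zeta_n$ be i.i.d. centred random elements of $L_p$ with $\|\zeta_i\|_p\le B$. Put $S=\sum\zeta_i$, $Q=\|(\sum\zeta_i^2)^{1/2}\|_p$ and

$$W(t)=\inf_{\|\phi\|_q\le1}\ \sup_{\theta\ge0}\big\{\theta t-n\ln\mathsf Ee^{\theta\langle\phi,\zeta_1\rangle}\big\}.$$

There is $c=c(p,\delta)>0$ such that, whenever $t>0$ and $\mathsf EQ^s\le ct^s$,

$$\mathsf P\{\|S\|_p>t\}\le2e^{-W((1-2\delta)t)}+e^{-c(t/B)^s}.$$

**Proof** Let $\delta_1,\ldots,\delta_n$ be Bernoulli variables with mean $\delta$, independent of each other and of the $\zeta_i$. Put

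$$S'=\sum\delta_i\zeta_i,\qquad S''=S-S',\qquad\Delta=S'-\delta S.$$

Let $\phi=\operatorname{sgn}(S')|S'|^{p-1}/\|S'\|_p^{p-1}$, with $\phi=0$ if $S'=0$. Then $\|\phi\|_q\le1$ and $\langle\phi,S'\rangle=\|S'\|_p\ge\delta\|S\|_p-\|\Delta\|_p$. Since $\delta S''=(1-\delta)S'-\Delta$,

$$\langle\phi,S''\rangle\ge(1-\delta)\|S\|_p-2\|\Delta\|_p/\delta. \tag{15}$$

Condition first on all the $\zeta_i$. Hoeffding's inequality, applied at each $x$ to $\Delta(x)=\sum(\delta_i-\delta)\zeta_i(x)$, bounds the conditional mean of $\|\Delta\|_p^p$ by $(C_pQ)^p$. If $Q\le t_0:=\delta^2t/(4C_p)$, then $\|\Delta\|_p\le\delta^2t/2$ with conditional probability at least $1/2$. By (15),

$$\mathsf P\{\|S\|_p>t,\ Q\le t_0\}\le2\,\mathsf P\{\langle\phi,S''\rangle\ge(1-2\delta)t\}.$$

Now condition instead on the $\delta_i$ and on those $\zeta_i$ for which $\delta_i=1$. Then $\phi$ is fixed, and $S''$ is a sum of at most $n$ independent copies of $\zeta_1$. As $\mathsf Ee^{\theta\langle\phi,\zeta_1\rangle}\ge1$ for fixed $\phi$, Chernoff's bound shows that the last probability is at most $e^{-W((1-2\delta)t)}$.

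It remains to bound $\mathsf P\{Q>t_0\}$. We use the inequality of Boucheron, Lugosi and Massart [13, Theorem 6.12]. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$th variable. If $0\le Z-Z_i\le1$ and $\sum(Z-Z_i)\le Z$, then $\ln\mathsf Ee^Z\le(e-1)\mathsf EZ$.

Take $Z=(Q/B)^s$, and define $Z_i$ by omitting $\zeta_i$. Clearly $Z_i\le Z$. Write $T=\sum\zeta_j^2$. If $p\le2$, the other hypotheses follow by integrating

$$T^{p/2}-(T-\zeta_i^2)^{p/2}\le\min\{|\zeta_i|^p,\ T^{p/2-1}\zeta_i^2\}$$

over $\{T>0\}$. If $p>2$, then $Q^2=\|T\|_{p/2}=\int hT$ for some $h\ge0$ in the unit ball of the dual of $L_{p/2}$. Hence $B^2(Z-Z_i)\le\int h\zeta_i^2\le B^2$, and the hypotheses hold again.

Thus $\mathsf P\{Q>t_0\}\le\exp\{(2\mathsf EQ^s-t_0^s)/B^s\}$. The lemma follows with $c=\frac14(\delta^2/(4C_p))^s$. □

**Lemma 8** Assume (A1)–(A3). Let $Y_1,\ldots,Y_n$ be i.i.d. with a density bounded by $2f$, and put $Q=\|(\sum\xi_{Y_i}^2)^{1/2}\|_p$. Then $\mathsf EQ^p\le C(n/v)^{p/2}$ for large $n$.

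**Proof** We have $\mathsf E\xi_{Y_1}(x)^2\le4F(x)/v$, where $F=(vK_a^2)*f$.

Let $p<2$ and $\omega(x)=1+|x|^\rho$. By (A2), $\int F\omega\le C$. The inequalities of Jensen and Hölder give

$$\mathsf EQ^p\le\Big(\frac{4n}v\Big)^{p/2}\int F^{p/2}\le\Big(\frac{4n}v\int F\omega\Big)^{p/2}\Big(\int\omega^{-r}\Big)^{1-p/2}\le C\Big(\frac nv\Big)^{p/2}.$$

Let $p\ge2$. Rosenthal's inequality [14] states that $\mathsf E(\sum V_i)^k\le C_k[(\sum\mathsf EV_i)^k+\sum\mathsf EV_i^k]$ for independent $V_i\ge0$ and $k\ge1$. Apply it at each $x$ with $k=p/2$, and use $\|F\|_{p/2}\le\|K\|_2^2\|f\|_{p/2}$. This gives $\mathsf EQ^p\le C[(n/v)^{p/2}+nv^{1-p}]$. The second term is at most the first when $nv\ge1$. □

For a bounded odd function $w$, put $\Lambda_w(\theta)=\int f(\cosh\theta w-1)$, so that $\mathsf Ee^{\theta w(X_1)}=1+\Lambda_w(\theta)$. Define

$$j_w(\varepsilon)=\inf\Big\{H(g):g\in L_1\text{ odd},\ \frac12\int gw\ge\varepsilon\Big\}.$$

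This function also satisfies (9).

**Lemma 9** (i) For $\varepsilon>0$, $j_w(\varepsilon)=\sup_{\theta\ge0}\{\theta\varepsilon-\Lambda_w(\theta)\}$.

(ii) Let $w$ and $\varepsilon>0$ depend on $n$. If $j_w(\varepsilon)\to0$, $nj_w(\varepsilon)\to\infty$ and $n\varepsilon/\|w\|_\infty\to\infty$, then

$$\ln\mathsf P\Big\{\frac1n\sum_{i=1}^nw(X_i)>\varepsilon\Big\}\ge-(1+o(1))\,nj_w(\varepsilon).$$

**Proof** (i) If $\int fw^2=0$, both sides are infinite. Otherwise, integrate $\theta wy\le\psi(y)+\cosh\theta w-1$ against $f$, with $y=g/(2f)$. This gives $H(g)\ge\theta\varepsilon-\Lambda_w(\theta)$ for admissible $g$. Equality holds for $g=2f\sinh\theta w$, where $\theta$ solves $\int fw\sinh\theta w=\varepsilon$.

(ii) Fix $\delta>0$ and choose $\theta$ with $\int fw\sinh\theta w=(1+\delta)\varepsilon$. Put $j=j_w((1+\delta)\varepsilon)$ and $\Lambda=\Lambda_w(\theta)$, so that $\theta(1+\delta)\varepsilon=j+\Lambda$. Since $t\sinh t\ge2(\cosh t-1)$, we have $\Lambda\le j$. By (9), $j\to0$ and $nj\to\infty$. In particular $n\theta\varepsilon\to\infty$.

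Under the density $fe^{\theta w}/(1+\Lambda)$, the mean of $w$ is $(1+\delta)\varepsilon/(1+\Lambda)$. As $t\coth t\le1+|t|$, its second moment is at most

$$\int fw^2\cosh\theta w\le(\theta^{-1}+\|w\|_\infty)(1+\delta)\varepsilon=o(n\varepsilon^2).$$

By Chebyshev's inequality, the sample mean of $w$ lies in $(\varepsilon,(1+2\delta)\varepsilon)$ with tilted probability tending to 1. The original probability is therefore eventually at least

$$\tfrac12(1+\Lambda)^ne^{-n\theta(1+2\delta)\varepsilon}\ge\tfrac12e^{-nj(1+2\delta+j)}.$$

Use $j\le(1+\delta)^2j_w(\varepsilon)$ and let $\delta\to0$. □

**Proof of Theorem 1** Put $m=n\varepsilon/B$. Since $\varepsilon\ge(nv)^{-1/2}$ eventually,

$$m\ge c(nv)^{1/2}v^{-1/p}\ge c\,n^{1/\max\{p,2\}}. \tag{16}$$

Lemma 6, with (3) or (4), gives

$$c\min\{nv\varepsilon^2,m\}\le nJ_n(\varepsilon)\le Cm\ln(1/v).$$

Hence $J_n(\varepsilon)\to0$ and $nJ_n(\varepsilon)\to\infty$. As $\ln(1/v)\le\ln n$ eventually, (16) also gives $nJ_n(\varepsilon)=o(m^s)$, where $s=\min\{p,2\}>1$.

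For $\|\phi\|_q\le1$ put $w_\phi(y)=\langle\phi,\xi_y\rangle$. This function is odd and bounded by $B$. By (8) and duality,

$$J_n(\varepsilon)=\inf_{\|\phi\|_q\le1}j_{w_\phi}(\varepsilon). \tag{17}$$

Choose $\phi=\phi_n$ attaining this infimum up to a factor $1+o(1)$. Since $\|D_n\|_p\ge n^{-1}\sum w_\phi(X_i)$, Lemma 9(ii) gives

$$\ln\mathsf P\{\|D_n\|_p>\varepsilon\}\ge-(1+o(1))\,nJ_n(\varepsilon).$$

For the upper bound, apply Lemma 7 with $\zeta_i=\xi_{X_i}$ and $t=n\varepsilon$. Its hypothesis holds for large $n$ by Lemma 8, because $(n/v)^{1/2}=o(n\varepsilon)$. Lemma 9(i), (17) and (9) give $W((1-2\delta)n\varepsilon)\ge(1-2\delta)^2nJ_n(\varepsilon)$. Therefore

$$\mathsf P\{\|D_n\|_p>\varepsilon\}\le2e^{-(1-2\delta)^2nJ_n(\varepsilon)}+e^{-cm^s}.$$

The last term is negligible. Let $\delta\to0$ and apply Lemma 6. □

## §3. Proof of Theorem 3

Write $e_n=b_n/n$, so that (BC) reads $nv_ne_n^2\to\infty$. Parts (i) and (ii) rest on Theorem 1, which also applies along subsequences, and on the bound

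$$\liminf_{n\to\infty}\mathsf P\{\|D_n\|_p>c(nv)^{-1/2}\}>0\quad\text{for some }c>0. \tag{18}$$

To prove (18), take a closed ball $E$ that avoids the origin and on which $f>0$. For $x\in E$, we have $v\mathsf E\xi_{X_1}(x)^2\to2f(x)\|K\|_2^2$, because the cross term is at most $2M(K*K)(2x/a)\to0$. The Lindeberg sum for $\sqrt{nv}D_n(x)$ at level $\eta$ is at most $2M\int K^21_{\{K>\eta\sqrt{nv}\}}\to0$. Put $V_n=\sqrt{nv}\int_E|D_n|$. The central limit theorem and Fatou's lemma give $\liminf\mathsf EV_n>0$, while $\mathsf EV_n^2\le C$. The inequalities of Paley–Zygmund and Hölder now give (18).

**Proof of Theorem 3(i)** If (BC) fails, then $e_n\le C(nv)^{-1/2}$ along a subsequence, and (18) contradicts (6) for small $\lambda$. So assume (BC), and apply Theorem 1 with $\varepsilon_n=\lambda e_n$.

Let $p<2$. Eventually $r^{-1}\ln(1/v)\le L\le p^{-1}\ln(1/v)$. Hence $z_n$ in (5) is comparable to $\lambda e_n/\gamma_n$, with constants independent of $\lambda$. If $e_n=o(\gamma_n)$, the minimum in (5) tends to 1, and (6) follows. Otherwise, for large $\lambda$, we have $z_n\ge2$ along a subsequence. The minimum is then at most $1/2$, and (6) fails.

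Let $p=2$. Then $R_n/\varepsilon_n^2=\Phi_2(u_n)/u_n^2$ with $u_n=\lambda e_n/\gamma_n$. By (9) and (4), $\Phi_2(u)/u^2$ is nonincreasing, with limits $1/(8M)$ at $0$ and $0$ at $\infty$. The conclusion follows in the same way. □

**Proof of Theorem 3(ii)** We may assume that $nve_n^2$ has a limit in $[0,\infty]$. If the limit is $0$, use (18). Otherwise, choose $t_n\to\infty$ so slowly that $t_ne_n\to0$ and $t_n^2v^{1-2/p}\to0$. Theorem 1 and the bound $\Phi_p(u)\le Cu^2$ give, for large $n$,

$$-\ln\mathsf P\{\|D_n\|_p>\lambda e_n\}\le-\ln\mathsf P\{\|D_n\|_p>t_ne_n\}\le Cne_n^2t_n^2v^{1-2/p}=o(ne_n^2).\qquad\square$$

**Proof of Theorem 3(iii)** *Sufficiency.* We follow the scheme of [3, 4]. The new point is that the dual functions are unbounded.

Let $g\in O$ with $I(g)<\infty$. Truncation does not increase $I$, so we may assume that $|g|\le Cf$. Under the density $f+e_ng/2$, the mean of $D_n/e_n$ is $K_a*g$, which tends to $g$ in $L_p$. By symmetrization, Khintchine's inequality and Lemma 8, the expected distance of $D_n/e_n$ from its mean is $O((nve_n^2)^{-1/2})\to0$. The log-likelihood ratio has mean $ne_n^2(I(g)+o(1))$ and variance $O(ne_n^2)$. Changing measure proves the lower bound in (7).

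For the upper bound, we may assume that $\inf_OI>0$. Let $0<t<\inf_OI$. By the Hahn–Banach theorem there are $\phi\in L_q$ and $\ell\in\mathbb R$ such that $\langle\phi,\cdot\rangle>\ell$ on $O$ and $\langle\phi,\cdot\rangle\le\ell$ on $\{I\le t\}$. Put $w=\phi-\phi(-\cdot)$ and $\sigma^2=\int fw^2$. Then

$$\ell\ge\sup_{I(g)\le t}\langle\phi,g\rangle=\sigma\sqrt{2t}.$$

Also $\sigma>0$. Otherwise $\langle\phi,\cdot\rangle$ would vanish on $\{I<\infty\}$, a set which meets $O$.

Let $w_n(y)=\langle\phi,\xi_y\rangle=K_a*w(y)$. Then $w_n\to w$ in $L_q$, and hence in $L_2(f\,dx)$, since $q>2$. Approximating $w$ by bounded functions shows that $\|w_n\|_\infty=o(v^{-1/q})$. So $e_n\le C\gamma_n$ gives $e_n\|w_n\|_\infty=o(\ln(1/v))$.

With $k=\min\{q,3\}$ we have $0\le\cosh y-1-y^2/2\le C|y|^ke^{|y|}$. For fixed $\theta>0$ it follows that

$$e_n^{-2}\Lambda_{w_n}(\theta e_n)=\frac{\theta^2}2\int fw_n^2+O\big(e_n^{k-2}v^{-o(1)}\big)\to\frac{\theta^2\sigma^2}2,$$

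because $e_n\le C\gamma_n$ is bounded by a positive power of $v$. By Chernoff's bound, the upper limit in (7) is at most $-\ell^2/(2\sigma^2)\le-t$. Let $t\uparrow\inf_OI$.

*Necessity.* Suppose that $t_n=(e_n/\gamma_n)^{1/2}\to\infty$ along a subsequence, and restrict attention to it. Take $G_n$ from Step 1 of Lemma 6, so that $\|t_nK_a*G_n\|_p\to\infty$. By the Banach–Steinhaus theorem, $t_n\langle\phi,K_a*G_n\rangle$ is unbounded for a dense set of $\phi\in L_q$. Choose such a $\phi$ with $\sigma>0$. After changing its sign and passing to a further subsequence if necessary, $t_n\langle\phi,K_a*G_n\rangle\ge1$. The half-space $O=\{g:\langle\phi,g\rangle>1\}$ has $\inf_OI=1/(2\sigma^2)\in(0,\infty)$.

Since $t_ne_n\le1/v$ eventually, (10) and (11) give

$$j_{w_n}(e_n)\le H(t_ne_nG_n)\le Ct_ne_n\gamma_n=Ce_n^2/t_n.$$

By (9) there is $\varepsilon_n\ge e_n$ with $j_{w_n}(\varepsilon_n)=\max\{j_{w_n}(e_n),\ e_n/\sqrt n\}$, and this quantity is $o(e_n^2)$. Lemma 9(ii) applies at the level $\varepsilon_n$, by (1), (16) and $\|w_n\|_\infty\le B\|\phi\|_q$. Hence $\ln\mathsf P\{D_n/e_n\in O\}\ge-o(ne_n^2)$ along the subsequence, and (7) fails. □

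## §4. Proof of Theorem 5

As $\psi$ is even, the first correction to the quadratic cost is quartic. It competes with the loss of $L_2$ norm caused by smoothing. The comparison is analogous to Weinstein's treatment of excitation thresholds for the discrete nonlinear Schrödinger equation [15].

**Proof of Theorem 5** By (9) and (4), $\Phi_2(u)/u^2$ is continuous and nonincreasing, with limits $1/(8M)$ and $0$. This gives the existence of $u_c$. By scaling, the constraint defining $\Phi_2$ may be taken with equality. Write $G=2My$ and $\phi=K*y$, so that $u=2\sqrt2M\|\phi\|_2$. The inequality $H_0(G)\ge u^2/(8M)$ becomes

$$2\int\psi(y)\ge\|\phi\|_2^2. \tag{19}$$

*The case $d\ge2$.* Put $w=K*\phi$ and $\mathcal E=\|\phi\|_2^2-\|w\|_2^2$. If $\|\phi\|_2$ is small, then $\|w\|_\infty\le\|K\|_2\|\phi\|_2\le1$, so $\cosh w-1\le w^2/2+w^4$. Since $\int yw=\|\phi\|_2^2$,

$$2\int\psi(y)\ge2\int yw-2\int(\cosh w-1)\ge\|\phi\|_2^2+\mathcal E-2\|w\|_4^4. \tag{20}$$

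Write $\phi=\phi_0+\phi_1$, where the Fourier transform of $\phi_0$ is that of $\phi$ restricted to the unit ball. The characteristic function $\widehat K$ of a probability density satisfies $1-|\widehat K(t)|^2\ge c\min\{1,|t|^2\}$. Hence

$$\mathcal E\ge c\big(\|\nabla\phi_0\|_2^2+\|\phi_1\|_2^2\big).$$

We use $\|\phi_0\|_\infty\le C\|\phi\|_2$ and the Gagliardo–Nirenberg inequality $\int|h|^{2+4/d}\le C\|\nabla h\|_2^2\|h\|_2^{4/d}$. As $d\ge2$,

$$\|K*\phi_0\|_4^4\le\|\phi_0\|_\infty^{2-4/d}\int|\phi_0|^{2+4/d}\le C\|\phi\|_2^2\,\mathcal E.$$

By Young's inequality, also $\|K*\phi_1\|_4^4\le\|K\|_{4/3}^4\|\phi_1\|_2^4\le C\|\phi\|_2^2\,\mathcal E$. Thus $2\|w\|_4^4\le\mathcal E$ when $\|\phi\|_2$ is small enough, and (20) gives (19). Therefore $u_c>0$.

*The case $d=1$.* Fix $s>0$ and a smooth, compactly supported $\chi\ge0$ with $\|\chi\|_2=1$. Take $y(x)=s\sqrt\delta\,\chi(\delta x)$ and let $\delta\to0$. Since $\psi(y)=y^2/2-y^4/24+O(y^6)$,

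$$2\int\psi(y)=s^2-\frac{s^4\|\chi\|_4^4}{12}\,\delta+O(\delta^2).$$

As $K$ is even and has a finite first moment, $1-\widehat K(t)^2$ is at most $C|t|$ and is $o(|t|)$ at $0$. Plancherel's theorem and dominated convergence give $\|\phi\|_2^2=s^2-o(\delta)$. So (19) fails for small $\delta$, and $u_c\le2\sqrt2Ms$. Since $s$ is arbitrary, $u_c=0$. □
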